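# The Minimax Complexity of Weakly Convex Optimization under Heavy-Tailed Noises

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many stochastic subgradients are needed to find an $\varepsilon$-stationary point of a $\rho$-weakly convex, $G$-Lipschitz function with initial gap $\Delta$, when the noise has $p$-th central moment at most $\sigma^p$ for some $p\in(1,2]$. For all parameters with $G/\varepsilon$ and $\rho\Delta/\varepsilon^2$ above an absolute constant, the dimension-free minimax complexity is of order

$$\frac{\rho\Delta}{\varepsilon^2}\left(\frac{G^2}{\varepsilon^2}+\Big(\frac{\sigma}{\varepsilon}\Big)^{\frac p{p-1}}\right)\exp\left(-\Theta\Big(\frac{\varepsilon}{G}\sqrt{\log\frac{\rho\Delta}{\varepsilon^2}}\Big)\right).$$

The last factor is new even for exact oracles. It shows that the complexity is sublinear in the initial gap, and it identifies the regime in which the usual linear bounds are optimal. The upper bound combines clipped SGD with recursive extrapolation. The lower bound holds for all randomized algorithms, including those that see exact function values.

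## 1. Introduction

We consider the problem

$$\min_{x\in\mathcal X}f(x),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $f$ is $G$-Lipschitz, and $f+\frac\rho2\|\cdot\|^2$ is convex. The starting point has objective gap at most $\Delta$. The goal is a point at which the gradient of the Moreau envelope has norm at most $\varepsilon$. The objective is accessed through the following oracle.

**Assumption 1.1.** A call at $x\in\mathcal X$ returns $g(x,\xi)$ for a fresh sample $\xi$. For some $p\in(1,2]$ and $\sigma\ge0$,

$$\mathbb E\,g(x,\xi)\in\partial f(x),\qquad \mathbb E\|g(x,\xi)-\mathbb E\,g(x,\xi)\|^p\le\sigma^p.\tag{$p$-BCM}$$

Zhu et al. (2026) proved that SGD on bounded domains, and clipped SGD (Clip-SGD) on arbitrary domains, need $\widetilde{\mathcal O}(\varepsilon^{-2p/(p-1)})$ calls. They pointed out that no minimax lower bound was available for this setting.

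*Q1: What is the smallest number of calls with which any algorithm can solve (1) under $p$-BCM noise?*

There is a natural candidate. Throughout the paper, let

$$q=\frac p{p-1},\qquad K=\frac{\rho\Delta}{\varepsilon^2},\qquad N=\frac{G^2}{\varepsilon^2}+\Big(\frac\sigma\varepsilon\Big)^q.$$

The proximal point method takes $\mathcal O(K)$ steps, and each step can be approximated with $\mathcal O(N)$ calls. This suggests the answer $KN$.

However, the known lower bounds restrict the size of $K$ in terms of $G/\varepsilon$. They do not cover the limit in which $\Delta$ or $\rho$ grows at a fixed relative accuracy. The second limit occurs, for example, when a nonconvex Lipschitz loss is smoothed at a vanishing radius. Even for exact oracles, the following question is posed as open in *Large Initial Gaps in Weakly Convex Optimization* (2026).

*Q2: In arbitrary dimension, must the cost remain proportional to $K$?*

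The following theorem answers both questions. The minimax complexity $\mathfrak M$ is defined in Section 3.

**Theorem 1.2.** *Let $\Gamma=(\varepsilon/G)\sqrt{\log K}$. There are absolute constants $c,C,C_0>0$, and constants $c_p,C_p>0$ depending only on $p$, such that whenever $G/\varepsilon\ge C_0$ and $K\ge C_0$,*

$$c_p\,KN\,e^{-C\Gamma}\ \le\ \mathfrak M\ \le\ C_p\,KN\,e^{-c\Gamma}.$$

Our contributions are as follows.

1. We give an algorithm that improves on $KN$ by the factor $e^{-c\Gamma}$ in every dimension (Theorem 4.3). It allows constraints and heavy-tailed noise, and it uses no function values. This answers Q2 in the negative.

2. We prove that no algorithm gains more than $e^{C\Gamma}$, up to a constant factor (Theorem 5.3). Together with the upper bound, this answers Q1 and has two consequences.

   (a) The product $KN$ is optimal up to a constant factor **if and only if** $\log K=\mathcal O(G^2/\varepsilon^2)$. In particular, if $\sigma>0$ and only $\varepsilon$ varies, the complexity is $\Theta(\varepsilon^{-(3p-2)/(p-1)})$.

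   (b) If only $\rho\Delta$ grows, the complexity is $Ke^{-\Theta(\sqrt{\log K})}$. The saving exceeds every power of $\log K$, but it is smaller than every positive power of $K$.

## 2. Related Work

**Upper bounds.** Davis & Drusvyatskiy (2019) and Davis & Grimmer (2019) established the $\varepsilon^{-4}$ rate under finite variance. Our local step is a clipped form of the proximally guided method in the second paper. For heavy tails, Tyurin et al. (2026) already improve the noise exponent of Zhu et al. (2026), and we claim no novelty for the bound $\mathcal O(KN)$. These guarantees are at least linear in the initial g ap.

**Lower bounds.** Zhang et al. (2020) proved the heavy-tailed lower bound for smooth objectives, building on Carmon et al. (2020) and Arjevani et al. (2023). The hard functions have gradients as large as $\sqrt{\rho\Delta}$, which limits their use under a Lipschitz constraint. Exact subgradient oracles were studied by Li & Pan (2026) and Liu (2026). The preprint *Large Initial Gaps* (2026) extends the exact-oracle bound to an exponential range of gaps, where it overlaps with ours. It also gives a faster algorithm in fixed dimension.

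| Work | Lower bound | Range |
|---|---|---|
| Zhang et al. (2020) | $K(\sigma/\varepsilon)^q$ | $K\lesssim(G/\varepsilon)^2$ |
| Li & Pan (2026), deterministic methods | $KG^2/\varepsilon^2$ | $K\le(G/\varepsilon)^2$ |
| Liu (2026) | $KG^2/\varepsilon^2$ | $K\le(G/\varepsilon)^4$ |
| *Large Initial Gaps* (2026) | $KG^2/\varepsilon^2$ | an exponential range |
| Theorem 5.3 | $KNe^{-C\Gamma}$ | all $K\ge C_0$ |

**Techniques.** Our extrapolation is the pattern move of Hooke & Jeeves (1961). Its analysis uses a principle from quantitative differentiation: a curve of bounded length cannot turn appreciably at every scale (Jones, 1990). The lower bound uses four established devices:

- the maximum-of-coordinates function (Nemirovski & Yudin, 1983);
- random rotations (Carmon et al., 2020);
- random masking of the next coordinate (Arjevani et al., 2023; Zhang et al., 2020);
- a radial branch for distant queries (Liu, 2026).

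The new ingredients are Lemma 4.2 and the function $\Phi$ in Section 5.

## 3. Preliminary

**Notations.** Norms are Euclidean, and $\Pi_S$ is the projection onto $S$. We write $a\wedge b$ and $a\vee b$ for minimum and maximum, and $\operatorname{clip}(v,\lambda)=(1\wedge\lambda/\|v\|)v$. Positive parts and inequalities of vectors are componentwise. For $E\subseteq\mathbb R$, $|E|$ is its Lebesgue measure. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 3.1.** The function $f$ is $\rho$-weakly convex, and $f(x_1)-\inf_{\mathcal X}f\le\Delta$.

**Assumption 3.2.** We have $\mathcal X\subseteq\operatorname{int}\operatorname{dom}f$, and every subgradient at a point of $\mathcal X$ has norm at most $G$.

We use the sum rule and Danskin's maximum rule for subdifferentials. Both follow from their convex versions after adding a quadratic.

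**Moreau envelope.** Let $\widehat x$ minimize $f(y)+\rho\|y-x\|^2$ over $y\in\mathcal X$. The norm of the gradient of the Moreau envelope is

$$\mathcal G(x):=\|\nabla f_{1/2\rho}(x)\|=2\rho\|x-\widehat x\|\le2G.$$

If $\mathcal X=\mathbb R^d$, then $2\rho(x-\widehat x)\in\partial f(\widehat x)$.

**Minimax complexity.** We define $\mathfrak M$ as the least $T$ with the following property. For every $d$, $\mathcal X$ and $x_1$, some randomized algorithm makes at most $T$ calls and returns $\bar x$ with $\mathbb E\,\mathcal G(\bar x)\le\varepsilon$ on all instances satisfying Assumptions 1.1, 3.1 and 3.2. The algorithm knows the parameters, and only oracle calls are counted.

## 4. Clip-SGD with Extrapolation

In this section $\kappa=G/\varepsilon$ and $R=\varepsilon/\rho$. We begin with the step that gives the bound $\mathcal O(KN)$.

> **Algorithm 1: Local step from $x$**
>
> Set $B=\lceil N\rceil$, $\lambda=G+(\sigma^p/\varepsilon)^{1/(p-1)}$, $\mathcal Y=\{y\in\mathcal X:\|y-x\|\le R\}$ and $y_1=x$.
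>
> For $i=1,\dots,B$, sample $g_i$ at $y_i$ and set
> $$y_{i+1}=\Pi_{\mathcal Y}\Big(y_i-\frac{\operatorname{clip}(g_i,\lambda)+2\rho(y_i-x)}{4\rho B}\Big).$$
> Return $x^+=B^{-1}\sum_{i\le B}y_i$.

**Lemma 4.1.** *We have $\|x^+-x\|\le R$ and $\mathbb Ef(x^+)\le f(x)-R(\mathcal G(x)/4-7\varepsilon)$.*

To move faster, we sometimes repeat a displacement instead of computing a new one. A *comparison* checks the result by estimating $f(x)-f(x')$ from subgradients sampled on the segment $[x,x']$. The cost of accuracy $a\|x-x'\|$ does not depend on the length of the segment (Lemma A.2).

A *block* consists of $b=\lceil\sqrt K\rceil$ local steps, followed by a comparison of its endpoints to accuracy $\varepsilon Rb$. If the estimated decrease is below $3\varepsilon Rb$, the whole algorithm *halts*. It then outputs the starting point of a uniformly random local step of that block.

An *$(h,\ell,w)$-mover* is a routine that, from any $x\in\mathcal X$, does one of the following:

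- it halts after at most $2w$ blocks;
- it uses at most $w$ blocks and returns $x'\in\mathcal X$ with $f(x')\le f(x)-h$ and $\|x'-x\|\le\ell$.

When comparisons are accurate, a block is a $(2\varepsilon Rb,Rb,1)$-mover. Algorithm 2 makes a mover cheaper per unit of decrease.

> **Algorithm 2: Extrapolating an $(h,\ell,w)$-mover $\mathcal A$ with tolerance $\alpha$**
>
> Set $\ell'=\ell/(1-\alpha)$ and $n_j=2^j\lceil4/\alpha\rceil$. The routine $\mathcal A_0$ applies $\mathcal A$ successively $n_0$ times. The routine $\mathcal A_{j+1}(x)$ is as follows.
>
> 1. Compute $x'=\mathcal A_j(x)$. Set $s=1-\|x'-x\|/(n_j\ell')$ and $m=\lfloor sn_j/2\rfloor$.
> 2. If $s\ge\alpha/2$, set $z=\Pi_{\mathcal X}(2x'-x)$ and estimate $f(x')-f(z)$ to accuracy $mh/4$.
> 3. If this estimate was made and is at least $(n_j-3m/4)h$, then *jump*: apply $\mathcal A$ successively $m$ times from $z$ and return the result.
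> 4. Otherwise return $x''=\mathcal A_j(x')$.

The threshold in step 3 adapts to the path. A rejected jump certifies that the path turns. Turning shortens the chord, which increases $s$ and makes later tests more lenient.

**Lemma 4.2.** *Let $0<\alpha\le1/2$ and $(1-\alpha)h\ge\varepsilon\ell$, and suppose that all comparisons are accurate. Set $J=\lceil2^{18}\kappa^2/\alpha\rceil$ and $n=n_J$. Then $n\le e^{C\kappa^2/\alpha}$, and $\mathcal A_J$ is an*

$$\Big(nh,\ \frac{n\ell}{1-\alpha},\ \frac{31}{32}nw\Big)\text{-mover}.$$

We apply the lemma $k$ times with $\alpha=1/(2k)$. This loses at most a factor two in the slope $h/\ell$, gains $(31/32)^k$ in cost, and enlarges the scale by at most $e^{C\kappa^2k^2}$. Since scales up to $K$ are available, we can take $k\asymp\Gamma$.

**Theorem 4.3.** *Under the conditions of Theorem 1.2, $\mathfrak M\le C_pKNe^{-c\Gamma}$.*

## 5. A Matching Lower Bound

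In this section $\kappa\ge1$ is a free parameter, eventually a constant multiple of $G/\varepsilon$. Fix $n\ge1$ and

$$k\ge4+\sqrt{\log(n+1)}/\kappa.\tag{2}$$

For $y\in\mathbb R^n$ and $1\le t\le n+1$, let $y_{\ge t}$ be $y$ with its first $t-1$ coordinates set to zero. Put $r_t(y)=\|(y_+)_{\ge t}\|$.

We first explain why a simple construction is insufficient. For the function $\max_t\{-t-\kappa r_t(y)\}$, a decrease of $t$ requires about $t$ coordinates. But branches at $\log n$ different scales can tie, with nearly orthogonal gradients. The slope then falls to about $\kappa/\sqrt{\log n}$.

We therefore integrate over the price of a coordinate:

$$P_u(z)=\min_{1\le t\le n+1}\Big\{\frac{e^ut}\kappa+r_t(z)\Big\},\qquad\Psi(z)=\int_0^kP_u(z)\,du.$$

This multiplies the slope by $k$ and the gap by $e^k$, which is the trade-off we need. Unfortunately, it also multiplies the Lipschitz constant by $k$. We repair this by infimal convolution. Let $H(0)=0$ and $H'(s)=s\wedge100\kappa$, and define

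$$\Phi(y)=\min_{z\ge0}\big\{\kappa\Psi(z)+H(\|(y-z)_+\|)\big\}.\tag{3}$$

Since $\Psi$ is monotone, we restrict attention to minimizers with $0\le z\le y_+$. By Danskin's rule, $\partial(-\Phi)(y)$ is the convex hull of the vectors $-g(z)$ over these minimizers, where

$$g(z)=\operatorname{clip}(y_+-z,100\kappa).$$

Call a minimizer *far* if $\|y_+-z\|\ge100\kappa$. The main difficulty is that far minimizers might produce new ties with orthogonal gradients. The next lemma excludes this, uniformly in $n$ and $k$.

**Lemma 5.1.** *For every $y$ there is $w\ge0$ with $\|w\|\le2$ such that $\langle g(z),w\rangle\ge c\kappa$ for all far minimizers $z$.*

We now add a term that reveals coordinates one at a time. Let $m\in\{0,\lfloor\kappa^2\rfloor\}$ and $M=n(m+1)$. Write $x=(x_{i,l})\in\mathbb R^M$, where $i\le n$ and $l\le m+1$, and order the coordinates lexicographically. Set $b_l=\kappa$ for $l\le m$ and $b_{m+1}=1$. Define

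$$y_i=x_{i,m+1},\qquad\omega_i=\min_lb_lx_{i,l},\qquad W_t=\|(\chi_t-\omega)_+\|,$$

where $(\chi_t)_i=1$ for $i\le t$ and $(\chi_t)_i=-1$ otherwise. The hard function is

$$F(x)=-\Phi(y)+\max_{1\le t\le n+1}S_t(x),\qquad S_t=-t-H(r_t(y))+\tfrac14W_t.\tag{4}$$

The starting point is $x^0_{i,l}=-(m+2-l)\nu/b_l$, where $\nu=1/(2m+4)$. Put $\tau=\nu/(4\kappa)$.

**Lemma 5.2.** *There is an absolute constant $c_0\in(0,1/2]$ such that the following hold.*

1. *$F$ is $2$-weakly convex and $201\kappa$-Lipschitz. Moreover, $F(x^0)\le0$ and $F\ge-2e^k(n+1)$.*
2. *If $x_M\le1/2$, then $\operatorname{dist}(0,\partial F(x))\ge2c_0$.*
3. *On $O_j=\{x:|x_{j'}-x^0_{j'}|<\tau\text{ for all }j'\ge j\}$, $F$ depends only on $x_1,\dots,x_j$. If $m=0$, its subgradients there satisfy $|g_j|\le1/4$.*
4. *The inner products $\langle g,x-x^0\rangle$ are bounded below over all $x$ and all $g\in\partial F(x)$.*

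A random rotation and a masked oracle turn these properties into the lower bound.

**Theorem 5.3.** *Under the conditions of Theorem 1.2, there is a dimension $d$ with the following property. For every randomized algorithm making at most $c_pKNe^{-C\Gamma}$ calls, some admissible instance on $\mathcal X=\mathbb R^d$ has*

$$\mathbb P\big(\mathcal G(\bar x)\ge3\varepsilon\big)\ge\tfrac12.$$

*This remains true if every call also returns the exact function value.*

Theorems 4.3 and 5.3 together prove Theorem 1.2.

## 6. Conclusion

We characterized the minimax complexity of weakly convex optimization under $p$-BCM noise, with no upper restriction on the initial gap. The Lipschitz assumption allows a saving of $\exp(\Theta(\Gamma))$ over the proximal point rate, and no more.

The saving is substantial only when $\log K$ is large compared with $G^2/\varepsilon^2$, so Algorithm 2 is mainly of theoretical interest. We have not determined the best constant in the exponent or the optimal dependence on a prescribed failure probability.

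## A. Useful Lemmas

Write $N(a)=G^2/a^2+(\sigma/a)^q$. The first lemma is a standard clipping estimate.

**Lemma A.1.** *Let $g$ be an oracle reply, $\lambda_0=(\sigma^p/a)^{1/(p-1)}$ and $\tilde g=\operatorname{clip}(g,G+\lambda_0)$. Then $\|\mathbb E\tilde g-\mathbb Eg\|\le a$ and $\mathbb E\|\tilde g\|^2\le2a^2N(a)$.*

*Proof.* The case $\sigma=0$ is immediate. Otherwise put $Z=\|g-\mathbb Eg\|$. Then

$$\|g-\tilde g\|\le(Z-\lambda_0)_+\le Z^p\lambda_0^{1-p},\qquad\|\tilde g\|^2\le2G^2+2(Z\wedge\lambda_0)^2\le2G^2+2Z^p\lambda_0^{2-p}.$$

Take expectations. ∎

**Lemma A.2.** *Let $x,x'\in\mathcal X$, $0<a\le\varepsilon$ and $0<\zeta\le1/2$. With $C(2\varepsilon/a)^qN\log(1/\zeta)$ calls, one can estimate $f(x)-f(x')$ to accuracy $a\|x-x'\|$ with probability at least $1-\zeta$.*

*Proof.* Query a uniformly random point of $[x,x']$. The restriction of $f$ to this segment is Lipschitz and weakly convex, so $\mathbb E\langle g,x-x'\rangle=f(x)-f(x')$. Clip as in Lemma A.1, with parameter $a/2$. By Chebyshev's inequality, an average of $8\lceil N(a/2)\rceil$ such inner products has the required accuracy with probability at least $3/4$. Take the median of $C\log(1/\zeta)$ averages, and use $q\ge2$. ∎

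## B. Missing Proofs

### B.1. Proof of Lemma 4.1

Let $\phi(y)=f(y)+\rho\|y-x\|^2$, which is $\rho$-strongly convex. By Lemma A.1, each search direction has bias at most $\varepsilon$ and second moment at most $16\varepsilon^2N$. With $\eta=1/(4\rho B)$, the projected subgradient inequality gives

$$\mathbb E\phi(x^+)-\min_{\mathcal Y}\phi\le\frac{R^2}{2\eta B}+8\eta\varepsilon^2N+2R\varepsilon\le6R\varepsilon.$$

Put $D=\|x-\widehat x\|$, so that $\phi(\widehat x)\le f(x)-\rho D^2/2$. If $D\ge R$, moving a distance $R$ towards $\widehat x$ shows that $\min_{\mathcal Y}\phi\le f(x)-R\mathcal G(x)/4$. If $D<R$, then $\mathcal G(x)<2\varepsilon$ and $\min_{\mathcal Y}\phi\le f(x)$. Since $f\le\phi$, the claim follows in both cases. ∎

### B.2. Proof of Lemma 4.2

Consider an execution of $\mathcal A_j$ that does not halt. Let $v$ be its displacement divided by $n_j\ell'$. We assign it a number $\mu\in[0,1]$. At level zero, $\mu=1$. At a higher level, $\mu=0$ if it jumps, and otherwise $\mu$ is the average of the values of its two recursive calls.

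Let $\gamma=2^{-15}\kappa^{-2}$ and $\psi(v)=1/(1+\alpha-\|v\|^2)$. On the unit ball, $\psi$ is convex and takes values in $(0,1/\alpha]$. We prove by induction that the execution

- **(a)** decreases $f$ by at least $n_jh$;
- **(b)** satisfies $\|v\|\le1-\alpha\mu$;
- **(c)** calls $\mathcal A$ at most $(3+\mu)n_j/4$ times;
- **(d)** satisfies $\psi(v)\le1/\alpha-\gamma j(\mu-3/4)$.

All four statements are clear for $j=0$. Consider level $j+1$.

**The execution jumps.** Then $f(x')-f(z)\ge(n_j-m)h$, and the $m$ further calls give (a). The displacement is at most $2(1-s)n_j\ell'+m\ell\le2n_j\ell'$, which gives (b). There are at most $n_j+m\le\frac34n_{j+1}$ calls, which gives (c). Statement (d) holds because $\mu=0$.

**The execution does not jump.** Now $v=(v_1+v_2)/2$ and $\mu=(\mu_1+\mu_2)/2$, so (a)–(c) follow by averaging. If $\mu\le3/4$, convexity gives (d).

Suppose that $\mu>3/4$. Then $\mu_1>1/2$, so $s\ge\alpha/2$ by (b), and a jump was tested and rejected. Hence $f(z)-f(x'')\ge mh/2$. By nonexpansiveness of the projection,

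$$mh/2\le G\|z-x''\|\le Gn_j\ell'\|v_1-v_2\|.$$

Since $m\ge sn_j/4$ and $h/\ell'\ge\varepsilon$, we obtain $\|v_1-v_2\|\ge s/(8\kappa)$.

Put $a_i=1/\psi(v_i)$ and $\bar a=(a_1+a_2)/2$. Since $a_1\le\alpha+2s\le4s$, the parallelogram identity gives

$$1/\psi(v)=\bar a+\tfrac14\|v_1-v_2\|^2\ge\bar a+8\gamma a_1^2.$$

If $a_2\le3a_1$, this implies $1/\bar a-\psi(v)\ge\gamma$. If $a_2>3a_1$, then

$$\frac1{2a_1}+\frac1{2a_2}-\frac1{\bar a}=\frac{(a_2-a_1)^2}{2a_1a_2(a_1+a_2)}\ge\frac1{6a_1}\ge\gamma.$$

In both cases $\psi(v)\le\frac12(\psi(v_1)+\psi(v_2))-\gamma$, which proves (d).

Since $J\ge8/(\gamma\alpha)$, statement (d) forces $\mu\le7/8$ at level $J$. Statement (c) then gives the factor $31/32$. An execution that halts makes at most $n$ calls, and only the last one halts. It therefore uses at most $(n+1)w\le2\cdot\frac{31}{32}nw$ blocks. ∎

### B.3. Proof of Theorem 4.3

It suffices to obtain $\mathbb E\,\mathcal G(\bar x)\le50\varepsilon$ and then rescale $\varepsilon$. Let $k=\lfloor c_1\Gamma\rfloor$ for a sufficiently small absolute constant $c_1$.

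If $k=0$, perform $\lceil K\rceil$ local steps and output the starting point of a random one. Summing Lemma 4.1 gives $\mathbb E\,\mathcal G(\bar x)\le32\varepsilon$, at cost $\mathcal O(KN)$.

Now let $k\ge1$, so that $\kappa^2\le c_1^2\log K$. Starting from a block, apply Lemma 4.2 $k$ times with $\alpha=1/(2k)$. The slope condition holds throughout, because $2(1-\alpha)^k\ge1$. Moreover, $n^k\le e^{C\kappa^2k^2}\le K^{1/4}$. Repeat the resulting mover until it halts.

**Cost.** Each completed call decreases $f$ by at least $2n^k\varepsilon Rb$. If comparisons are accurate, the number of blocks is therefore at most

$$\Big(\frac K{2n^kb}+2\Big)n^k\Big(\frac{31}{32}\Big)^k\le3\sqrt K\Big(\frac{31}{32}\Big)^k.$$

We abort if this budget would be exceeded.

Charge each comparison in Algorithm 2 to the first block of the recursive call that makes it. A block then pays for at most $1+\log_2K$ comparisons, including its own. For each of them, accuracy $\alpha\varepsilon/32$ per unit length suffices. Use Lemma A.2 with $\zeta=K^{-2}$. The cost per block is at most

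$$b\lceil N\rceil+(Ck)^qN\log^2K\le C_p\sqrt K\,N.$$

The total cost is thus at most $C_pKN(31/32)^k$.

**Accuracy.** A local step changes $f$ by at most $GR$. Let $\bar{\mathcal G}$ be the average of $\mathcal G$ over the starting points of the local steps of a block. By Lemma 4.1 and the Azuma–Hoeffding inequality, the block decreases $f$ by at least $Rb(\bar{\mathcal G}/4-8\varepsilon)$, except with probability $e^{-b/(2\kappa^2)}$.

The probability that this bound fails for some block, or that some comparison is inaccurate, is at most

$$3\sqrt K\big(e^{-b/(2\kappa^2)}+(1+\log_2K)K^{-2}\big)\le1/\kappa$$

when $c_1$ is small. Otherwise the halting block has decrease below $4\varepsilon Rb$, so $\bar{\mathcal G}\le48\varepsilon$. Since $\mathcal G\le2G$, we conclude that $\mathbb E\,\mathcal G(\bar x)\le50\varepsilon$. ∎

### B.4. Proof of Lemma 5.1

We write $y$ for $y_+$ and $r_t$ for $r_t(y)$. Let $\widehat y_t=y_{\ge t}/r_t$, with $\widehat y_t=0$ if $r_t=0$.

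**Structure of a minimizer.** Let $z$ be any minimizer of (3), far or not. Put $v=y-z$, $D=\|v\|$ and $g=g(z)$. Then $v=\eta g$ with $\eta=1\vee\frac D{100\kappa}$.

Let $t_u$ be the largest index attaining $P_u(z)$, and let $a_u=r_{t_u}(z)$. Then $t_u$ is nonincreasing in $u$, $a_u$ is nondecreasing, and

$$\partial_uP_u(z)=P_u(z)-a_u\quad\text{for almost every }u.\tag{5}$$

The point $z$ minimizes the convex function $z'\mapsto\kappa\int_0^k\|z'_{\ge t_u}\|\,du+H(\|y-z'\|)$ over $\mathbb R^n$. Indeed, projecting onto the box $[0,y]$ does not increase this function. On the box, up to an additive constant, it majorizes the objective in (3), with equality at $z$. Consequently,

$$g=\kappa\int_0^ks_u\,du,\tag{6}$$

where $s_u$ is supported on the indices $i\ge t_u$, and $s_u=z_{\ge t_u}/a_u$ when $a_u>0$. Solving coordinatewise gives

$$v_i=\theta_iy_i,\qquad\theta_i=\frac{\eta\kappa\beta_i}{1+\eta\kappa\beta_i},\qquad\beta_i=\int_{\{t_u\le i\}}\frac{du}{a_u}.\tag{7}$$

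If $\beta_i=\infty$, then $z_i=0$ and we read $\theta_i=1$. In particular, $\theta_i$ is nondecreasing in $i$.

For $a>0$, pair (6) with $z_{\ge t}$, where $t$ is the first index with $r_t(z)\le a$. Since $\|g\|\le100\kappa$, this gives the first inequality below. The second follows by summing over dyadic ranges of $a_u$.

$$\int_{\{a_u\le a\}}a_u\,du\le100a,\qquad\int_{\{a_u>a\}}\frac{du}{a_u}\le\frac{400}a.\tag{8}$$

**The test vector.** Assume that a far minimizer exists. Let $z^*$ be one closest to $y$, and mark its associated quantities with a star. Let $T^*$ be the first index with $r_{T^*}\le20D^*$, and set

$$w=v^*/D^*+\widehat y_{T^*}.$$

Fix any far minimizer $z$, so that $D\ge D^*$ and $g=100\kappa v/D$. We must show that $\langle v,w\rangle\ge cD$.

Put $\delta(t)=\langle v,\widehat y_t\rangle\in[0,D]$. On indices with $r_t>0$, the quantity $r_t\delta(t)$ is nonincreasing. By (7), $\delta(t)/r_t$ is nondecreasing. Hence

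$$\delta(t)\le\max\{r_t/r_{t'},\,r_{t'}/r_t\}\,\delta(t').\tag{9}$$

Apply (7) to $z^*$, keeping only the part of $\beta_i^*$ where $a_u^*>D/4$. By (8), this part multiplied by $\eta^*\kappa=D^*/100$ is at most $16$. Since $a^*_u\le r_{t^*_u}$, we get

$$\Big\langle v,\frac{v^*}{D^*}\Big\rangle\ge\frac Y{1700},\qquad Y:=\int_{\{a^*_u>D/4\}}\delta(t^*_u)\,du.\tag{10}$$

It therefore suffices to prove that $Y\ge cD$ or $\delta(T^*)\ge cD$.

**The two minimizers agree at large scales.** Both $r_t(z)$ and $r_t(z^*)$ lie in $[r_t-D,r_t]$. Thus $Q_u=P_u(z^*)-P_u(z)$ satisfies $|Q_u|\le D$. By (5),

$$Q_u'=Q_u-(a^*_u-a_u).\tag{11}$$

For $a\ge2D$, the set $\{u:a_u\le a,\ a_u^*\ge2a\}$ is an interval on which $Q'\le-a/2$. Its length is at most $4D/a$. The same bound holds with $a_u$ and $a_u^*$ exchanged. Let $E$ be the union of these intervals over $a=2D,4D,8D,\dots$. Then $|E|\le8$, and

$$a_u\vee a^*_u<4\big((a_u\wedge a^*_u)\vee D\big)\qquad\text{for }u\notin E.\tag{12}$$

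Let $I=\{u:a_u>4D\}$ and $X=\int_I\delta(t_u)\,du$.

**Case 1: $X\ge25D$.** For $u\in I\setminus E$, (12) gives $a^*_u>D$, and the tails $r_{t_u}$ and $r_{t^*_u}$ are within a factor $8$ of each other. By (9), $Y\ge(X-8D)/8\ge2D$.

**Case 2: $X<25D$.** By (6), $\int_0^k\langle s_u,v\rangle\,du=100D$. On $I$ we have $\langle s_u,v\rangle\le\frac54\delta(t_u)$. Hence the complement of $I$ contributes at least $50D$.

Let $T$ be the first index with $r_T\le5D$. For $u\notin I$, the vector $s_u$ is supported on indices $i\ge T$. For $u\in I$, it is nonnegative. Pairing (6) with $v_{\ge T}$ therefore gives $\|v_{\ge T}\|^2\ge D^2/2$. It follows that $r_T\ge D/\sqrt2$ and $r_T\delta(T)\ge D^2/2$. The two monotonicity properties preceding (9) now give

$$\delta(t)\ge D/200\qquad\text{whenever }D/4\le r_t\le20D.\tag{13}$$

If $D^*>D/4$, then $T^*\le T$, so (13) applies to $T^*$ and we are done.

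Suppose that $D^*\le D/4$. Both minimizers lie in the affine part of $H$ and have the same objective value. Therefore

$$\int_0^kQ_u\,du=\Psi(z^*)-\Psi(z)=100(D-D^*)\ge75D.$$

We split this integral into four parts.

- The set $I^*=\{a_u^*\le D/4\}$ is an interval. By (11) and (8), it contributes at most $25D+2D$.
- On $I\setminus I^*$ we have $Q_u\le r_{t_u}-r_{t_u}(z)\le\delta(t_u)$, by convexity of the norm. This part contributes at most $X<25D$.
- The remaining part of $E$ contributes at most $8D$.
- The rest must therefore contribute at least $15D$, so it has measure at least $15$.

On the last set, (12) gives $D/4<a^*_u<16D$, so (13) applies to $t^*_u$. Hence $Y\ge15D/200$. ∎

### B.5. Proof of Lemma 5.2

We will use the inequalities $0\le W_{t+1}-W_t\le2$.

**Part 1.** Each $\omega_i$ is concave, so $W_t$ is convex, and it is $\kappa$-Lipschitz. The map $y\mapsto H(\|y_+\|)$ is $100\kappa$-Lipschitz and has a $1$-Lipschitz gradient. Thus both terms in (4) are maxima of $1$-weakly convex functions, and $F$ is $201\kappa$-Lipschitz.

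Taking $z=y_+$ in (3) gives $0\le\Phi\le e^k(n+1)$. Also $S_{n+1}\ge-(n+1)$ everywhere, and $\max_tS_t(x^0)=S_1(x^0)\le-1+3/8$.

**Part 2.** Both terms of (4) have nonpositive subgradients. It suffices to show that, for one of the two terms, all subgradients have norm at least $c$.

Write $r_t=r_t(y)$, and let $i_0$ be the first index with $r_{i_0}\le1/2$. Since $x_M=y_n\le1/2$, we have $i_0\le n$. We use the notation of Appendix B.4.

*Case 1: some minimizer $z$ of (3) has $t_u\ge i_0$ at $u=2$.* Fix $t<i_0$, and replace $z$ by $z-z_{\ge t}$. No $P_u$ increases, and for $u\le2$ the value $\kappa P_u$ decreases by at least $e^u(i_0-t)$. The second term of (3) increases by at most $H(r_t)$, because $a\mapsto H(\sqrt a)$ is concave and hence subadditive. Optimality of $z$ gives

$$H(r_t)\ge(e^2-1)(i_0-t)\ge6(i_0-t).$$

Since $H(r_{i_0})\le1/8$, it follows that $S_t<S_{i_0}$ for $t<i_0$. For $t>i_0$ we have $S_t\le S_{i_0}+\frac18-\frac12(t-i_0)$. Thus only $S_{i_0}$ is active.

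As $\omega_{i_0}\le y_{i_0}\le1/2$, we have $W_{i_0}>0$, so $W_{i_0}$ has a unit gradient with respect to $\omega$. The functions $\omega_i$ use disjoint coordinates. Every subgradient of $-\omega_i$ has norm at least $(\sum_lb_l^{-2})^{-1/2}\ge1/\sqrt2$. The gradient of $-H(r_{i_0})$ is also nonpositive, so every subgradient of $S_{i_0}$ has norm at least $1/(4\sqrt2)$.

*Case 2: every minimizer has $t_u<i_0$ for all $u\ge2$.* We again write $y$ for $y_+$. Put $Z=e^k(n+1)+100\kappa$, and define

$$w_i'=\frac{y_i}{r_i\vee\frac12}\,\mathbb 1\{r_i\le Z\}.$$

Since $y_i^2=r_i^2-r_{i+1}^2$, condition (2) gives

$$\|w'\|^2\le\int_0^{Z^2}\frac{da}{a\vee\frac14}=1+\log(4Z^2)\le C\kappa^2k^2.$$

Moreover, $\langle w',\widehat y_t\rangle\ge1$ whenever $1/2<r_t\le Z$.

Let $z$ be a minimizer that is not far, so that $\eta=1$ and $g=v$. For $u\ge2$ we have $1/2<r_{t_u}\le P_u(z)+D\le Z$. Set

$$\beta_i'=\int_2^k\frac{\mathbb 1\{t_u\le i\}}{r_{t_u}}\,du\le\beta_i.$$

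This sequence attains its maximum at $i=i_0-1$.

If $\kappa\beta'_{i_0-1}\ge1$, then (7) gives $\theta_i\ge1/2$ for all $i\ge i_0-1$. Hence $\langle g,\widehat y_{i_0-1}\rangle\ge1/4$.

Otherwise $\theta_i\ge\kappa\beta_i'/2$ for every $i$. Hence $g\ge\frac\kappa2\int_2^k\widehat y_{t_u}du$, and $\langle g,w'\rangle\ge\kappa k/4$.

Let $w$ be the vector from Lemma 5.1. The vector $w+\widehat y_{i_0-1}+w'/(\kappa k)$ has norm at most $C$, and its inner product with $g(z)$ is at least $c$ for every minimizer $z$. The same holds on the convex hull of these gradients, so $\operatorname{dist}(0,\partial(-\Phi))\ge c$.

**Part 3.** Let $j=(i,l)$ and $x\in O_j$. Then $y_{i'}<0$ for all $i'\ge i$. Thus $y_+$ depends only on coordinates before $j$, and $r_t=0$ for $t\ge i$. In particular, $S_t<S_i$ for $t>i$.

For $i'>i$ we have $\omega_{i'}>-1$, so $\omega_{i'}$ does not contribute to $W_t$ when $t\le i$. Finally, $b_{l'}x_{i,l'}>b_lx_{i,l}$ for $l'>l$, so these coordinates do not affect $\omega_i$. This proves the first claim. If $m=0$, then $x_j$ enters only through the terms $W_t/4$, which are $\frac14$-Lipschitz.

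**Part 4.** For a minimizer of (3), equation (6) gives

$$\langle g(z),y\rangle=\kappa\int_0^ka_u\,du+DH'(D)\le2\Phi(y)\le2e^k(n+1).$$

If $S_t$ is active, then $S_t\ge S_{n+1}$ implies $H(r_t)\le n$, and so $r_tH'(r_t)\le2n$. By convexity, each $g\in\partial W_t(x)$ satisfies $\langle g,x\rangle\ge-W_t(0)\ge-\sqrt n$. These three estimates bound $\langle g,x\rangle$ below for $g\in\partial F(x)$. The term $\langle g,x^0\rangle$ is bounded by Part 1. ∎

### B.6. Proof of Theorem 5.3

**The rotated function.** Let $U\in\mathbb R^{d\times M}$ have orthonormal columns $U_1,\dots,U_M$. With $\Lambda=402\kappa$ and a large radius $R_0$, define

$$f_U(w)=\max\{F(x^0+U^\top w),\ \Lambda(\|w\|-R_0)\}.$$

This function is $2$-weakly convex and $\Lambda$-Lipschitz, and its gap at the origin is at most $2e^k(n+1)$. For $\|w\|>2R_0$, only the radial branch is active.

Take $R_0$ large, independently of $d$. Then the radial branch is active only when $\|w\|\ge R_0/2$. By Lemma 5.2(4), at such points $\langle Ug,w/\|w\|\rangle\ge-c_0$ for all $g\in\partial F$. If also $\|g\|\ge2c_0$, then for $\alpha\in[0,1]$,

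$$\Big\|\alpha Ug+(1-\alpha)\Lambda\frac w{\|w\|}\Big\|^2\ge\tfrac12\big(\alpha^2\|g\|^2+(1-\alpha)^2\Lambda^2\big)\ge c_0^2.$$

By Lemma 5.2(2), all subgradients of $f_U$ therefore have norm at least $c_0$ whenever $\langle U_M,w\rangle\le1/2$ or $\|w\|>2R_0$.

Let $\mathcal G_U$ be the stationarity measure of $f_U$ with $\rho=2$. If $\mathcal G_U(w)<c_0$, then $\widehat w$ is within $1/8$ of $w$ and has a subgradient of norm below $c_0$. Hence

$$\mathcal G_U(w)<c_0\quad\Longrightarrow\quad\|w\|\le2R_0+1\ \text{ and }\ \langle U_M,w\rangle>\tau.\tag{14}$$

**The oracle.** Fix $\pi\in(0,1]$, with $\pi=1$ if $m>0$. If the radial branch is strictly larger, return its gradient. Otherwise let $g$ be the minimum-norm element of $\partial F(x^0+U^\top w)$. Let $j\le M+1$ be the smallest index such that $|\langle U_{j'},w\rangle|<\tau$ for all $j'\ge j$.

Draw $\xi\sim\mathrm{Bernoulli}(\pi)$. If $j\le M$, multiply $g_j$ by $\xi/\pi$. Return $Ug$. This oracle is unbiased. By Lemma 5.2(3), it satisfies Assumption 1.1 with noise level $\pi^{-1/q}$, and it is exact when $\pi=1$. Every call also returns $f_U(w)$.

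**Progress of an algorithm.** Draw $U$ uniformly. Consider an algorithm with $T\le M/(4\pi)$ queries $w_1,\dots,w_T$ and output $w_{T+1}$. Condition on its seed and on the coins $\xi_t$. Put $J_t=M\wedge\sum_{s<t}\xi_s$.

We first run it against a modified oracle, which sets all coefficients $g_j$ with $j>J_{t+1}$ to zero in reply $t$. Then $w_t$ is a function of

$$\mathcal H_t=\big(U_1,\dots,U_{J_t},\ U^\top w_1,\dots,U^\top w_{t-1}\big).$$

Let $E_t=\operatorname{span}(U_1,\dots,U_{J_t},w_1,\dots,w_{t-1})$. Let $e_t$ be the normalized component of $w_t$ orthogonal to $E_t$, or zero if that component vanishes.

Applying to $U$ an orthogonal map that fixes $E_t$ pointwise does not change $\mathcal H_t$. The conditional law of $U$ is therefore invariant under these maps, and

$$\mathbb E\langle U_j,e_t\rangle^2\le1/(d-M-T).$$

Fix a small $a>0$. For large $d$, with probability at least $3/4$, we have $|\langle U_j,e_t\rangle|\le a$ for all $j$ and $t$.

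The nonzero $e_t$ are orthonormal. On this event, their joint Gram matrix with the columns of $U$ has smallest eigenvalue at least $1-a\sqrt{M(T+1)}\ge1/2$. Since $w_t\in\operatorname{span}(e_1,\dots,e_t,U_1,\dots,U_{J_t})$, we obtain

$$|\langle U_j,w_t\rangle|\le a\sqrt{2(T+1)}\,\|w_t\|\qquad\text{for }j>J_t.$$

Choose $a$ so that the right side is below $\tau$ whenever $\|w_t\|\le2R_0+1$.

By Lemma 5.2(3), the true coefficient vector at such a query vanishes beyond index $J_t+1$. If $\xi_t=0$, it also vanishes at that index. More distant queries see only the radial branch. Thus the modified and true executions coincide on this event.

Markov's inequality gives $\mathbb P(J_{T+1}=M)\le1/4$. By (14), $\mathcal G_U(w_{T+1})\ge c_0$ with probability at least $1/2$. By averaging, the same holds for some fixed $U$.

**Scaling.** Set

$$A=\frac{3\varepsilon}{c_0},\qquad\kappa=\frac G{402A},\qquad k=4+\frac{\sqrt{\log K}}\kappa,\qquad n=\Big\lfloor\frac{\rho\Delta e^{-k}}{4A^2}\Big\rfloor-1.$$

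For large $C_0$ we have $\kappa\ge1$, $2\le n+1\le K$ and $n\ge cKe^{-C\Gamma}$. In particular, (2) holds. Define

$$f(x)=\frac{2A^2}\rho f_U\Big(\frac{\rho x}{2A}\Big),$$

and multiply the stochastic subgradients by $A$. Then $f$ satisfies Assumptions 3.1 and 3.2, and its stationarity measure is $A\mathcal G_U$. With at most $M/(4\pi)$ calls, we therefore have $\mathcal G(\bar x)\ge3\varepsilon$ with probability at least $1/2$.

It remains to choose $m$ and $\pi$.

- With $m=\lfloor\kappa^2\rfloor$ and $\pi=1$, the oracle is exact and $M/(4\pi)\ge n\kappa^2/4$.
- If $\sigma>0$, take $m=0$ and $\pi=1\wedge(A/\sigma)^q$. The noise level is at most $\sigma$, and $M/(4\pi)\ge n(\sigma/A)^q/4$.

The larger of these two bounds is at least $c_pKNe^{-C\Gamma}$. ∎
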